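# Sharp Thresholds for Certified Robustness of Community Detection against Colluding Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for community detection protect a set of victim nodes against a bounded number of edge changes. However, the attacker that motivates them controls some nodes and rewires the edges *among those nodes*, so it has no reason to respect an edge budget. We ask how many nodes it may control before an unlimited budget can no longer be tolerated. We answer this for the stochastic block model with $k$ communities and edge probabilities $a\ln n/n$ and $b\ln n/n$, when a random, unknown fraction $\gamma$ of the nodes is honest. A given pair of honest victims can be protected against every perturbation if and only if $\gamma a>b$. Otherwise the optimal certified perturbation size is $(1+o(1))((a-b)\ln n/k)^2$. Protecting all honest nodes at once has the sharp threshold $\sqrt{\gamma a}-\sqrt b=\sqrt k$. One polynomial-time algorithm attains both thresholds, and it needs no honest majority. Its communities are disjoint when $\gamma>1/3$. For every $\gamma<1/3$, there are parameters at which overlapping communities succeed and disjoint ones cannot.

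## 1 Introduction

Detected communities can be manipulated by changing a few edges. Jia, Wang, Cao, and Gong [13] gave the first certified defense against two kinds of manipulation: *splitting* victims who belong together, and *merging* victims who do not. Their defense uses randomized smoothing and holds up to a number of edge changes called the *certified perturbation size*. They leave open what size one should expect in a given scenario.

Their own scenario has a feature that the certificate does not use. The attacker controls a set of nodes, picked at random in their experiments, and changes only edges between controlled nodes. This fits networks in which colluding accounts can invent or conceal ties with each other but cannot alter the contact list of an honest user. Such changes cost the attacker almost nothing, and its scarce resource is nodes. We therefore ask: **what fraction of the nodes can collude while the certified perturbation size of honest victims remains infinite?**

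Existing results do not answer this question. Certified defenses give finite budgets. Robust algorithms for the block model tolerate a small fraction of corruptions and bound the total number of mislabeled nodes, which lets the attacker place the errors on the victims. When most nodes are controlled there is a further difficulty, because they can simulate several fictitious populations that each look as honest as the real one.

We use two observations. First, any two such populations must explain the edges that run between them in the same way. Hence every plausible labeling, even a fictitious one, is nearly correct on the honest nodes. Second, a controlled node can acquire ties to another community but cannot drop its ties to the honest members of its own. The attacker can make the node ambiguous, but cannot convert it. We exploit this by letting neighbors *veto* labels instead of voting for them.

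Our contributions are as follows:

- We find the sharp thresholds for protecting given victims and for protecting all victims against unlimited perturbations, and we attain both in polynomial time.
- We determine the optimal certified perturbation size, including its leading constant, where it is finite.
- We show that one third is the critical honest fraction for always achieving this protection with non-overlapping communities.

## 2 Background

### 2.1 Community Detection

Fix an integer $k\ge2$ and constants $a>b>0$. Let $V$ be a set of $n$ nodes, and put $\ell=\ln n$, $p=a\ell/n$, and $q=b\ell/n$. Each node $v$ has an independent uniform label $\sigma(v)\in[k]$. Given the labels, pairs are joined independently, with probability $p$ if their labels agree and $q$ otherwise. We write $\mathbf x$ for the adjacency matrix, $V_i=\sigma^{-1}(i)$, and $d_{\mathbf x}(v,U)$ for the number of neighbors of $v$ in $U$.

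For a labeling $s:V\to[k]$, the matrix $E_s$ has $(u,v)$ entry $p$ if $s(u)=s(v)$ and $q$ otherwise. Its rank is at most $k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

A community detection algorithm maps a graph to a family of sets that cover $V$. As in [13], the sets may overlap. The algorithm is *non-overlapping* if they always form a partition.

### 2.2 Attacks to Community Detection

**Colluding nodes:** Each node is *honest* with probability $\gamma\in(0,1)$, independently of everything else. Otherwise it is *controlled*. Let $H$ be the honest set, $H_i=H\cap V_i$, and $\alpha=1-\gamma$. A symmetric perturbation $\boldsymbol\delta$ is *admissible* if every pair it changes has two controlled endpoints. Its size $\|\boldsymbol\delta\|_0$ is the number of changed pairs.

The attacker knows the instance $(\sigma,H,\mathbf x)$, the victims, and the algorithm. The algorithm knows $a,b,k,\gamma$ and sees only $\mathbf y=\mathbf x\oplus\boldsymbol\delta$.

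**Two attacks:** For a victim set $\Gamma\subseteq H$, let $f_\Gamma(\mathbf y)=1$ if some detected community contains $\Gamma$, and $0$ otherwise. The *correct* value is $1$ if $\sigma$ is constant on $\Gamma$, and $0$ otherwise. A splitting attack makes $f_\Gamma$ wrong in the first case, and a merging attack makes it wrong in the second.

The *certified perturbation size* $L(\Gamma)$ is the largest $l$ such that $f_\Gamma(\mathbf x\oplus\boldsymbol\delta)$ is correct for all admissible $\boldsymbol\delta$ of size at most $l$. It is $\infty$ if no admissible perturbation makes $f_\Gamma$ wrong, and $-1$ if $f_\Gamma(\mathbf x)$ is already wrong.

## 3 Certified Robustness

### 3.1 Vetoing Labels

Put
$$A=\gamma a/k,\qquad B=b/k,\qquad \Delta=(a-b)\ell/k .$$
A typical node has about $A\ell$ *honest* neighbors in its own community, and these edges survive every attack. A typical honest node has about $B\ell$ neighbors in each other community, and the attacker cannot add more.

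When $A>B$, the threshold $\theta=(A+B)/2$ separates these numbers. For a tuple $X=(X_1,\dots,X_k)$ of node sets, define
$$\Phi(X)_i=\{v:\ d_{\mathbf y}(v,X_j)<\theta\ell\ \text{ for all } j\ne i\}.$$
Thus many neighbors in $X_j$ veto every label other than $j$. If each $X_i$ contains nearly all of $H_i$, then each $\Phi(X)_i$ lies nearly inside $V_i$. If each $X_i$ lies nearly inside $V_i$, then each $\Phi(X)_i$ contains nearly all of $H_i$. We will show that the error shrinks at every step.

### 3.2 Deriving Certified Perturbation Size

We state the guarantee here and describe the algorithm in Section 3.3.

**Theorem 1 (Unbounded Certified Perturbation Size).** *Suppose $\gamma a>b$. There are a constant $c>0$ and a set $Z_0$, determined by the instance and containing any given node with probability $o(1)$, such that the following hold.*

1. *W.h.p., $|Z_0|\le n^{1-c}$ and Algorithm 1 has $L(\Gamma)=\infty$ for every $\Gamma\subseteq H\setminus Z_0$.*
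2. *If $\sqrt{\gamma a}-\sqrt b>\sqrt k$, then $Z_0=\emptyset$ w.h.p.*
3. *If $\gamma>1/3$, then Algorithm 1 is non-overlapping.*

*Proof.* See Appendix B. ∎

Next, we show that each of the three conditions is tight. The impossibility statements in Theorems 2 and 3 allow arbitrary Boolean functions $f_\Gamma$ of the graph. In particular, they cover the smoothed functions of [13].

**Theorem 2 (Tightness for All Victims).** *Suppose $\sqrt{\gamma a}-\sqrt b<\sqrt k$ and $L_n/\ell^2\to\infty$. For any functions $f_\Gamma$, w.h.p. some pair $\Gamma\subseteq H$ has $L(\Gamma)<L_n$.*

*Proof.* See Appendix D. ∎

**Theorem 3 (Tightness for Given Victims).** *Suppose $\gamma a\le b$. Fix $\zeta\in(0,1)$ and a pair $\Gamma$, and condition on $\Gamma\subseteq H$.*

1. *Some polynomial-time non-overlapping algorithm has $L(\Gamma)\ge(1-\zeta)\Delta^2$ w.h.p.*
2. *For any function $f_\Gamma$,*
$$\Pr\big(L(\Gamma)\ge(1+\zeta)\Delta^2\mid\text{equal labels}\big)+\Pr\big(L(\Gamma)\ge(1+\zeta)\Delta^2\mid\text{different labels}\big)\le1+o(1).$$

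*Proof.* See Appendix E. ∎

**Theorem 4 (Tightness of One Third).** *For every $\gamma<1/3$ there is a nonempty open set of $(a,b)$ with $\sqrt{\gamma a}-\sqrt b>\sqrt k$ on which the following holds. For every non-overlapping algorithm, the probability that $L(\Gamma)=\infty$ for all pairs $\Gamma\subseteq H$ is at most $2/3+o(1)$.*

*Proof.* See Appendix F. ∎

We make three observations:

- As $\gamma\to1$, the threshold for all victims becomes the classical exact recovery threshold $\sqrt a-\sqrt b=\sqrt k$ [1, 2, 16]. Collusion discounts $a$ and leaves $b$ unchanged.
- A constant function attains the sum $1$ in Theorem 3. So at the controlled fraction $1-b/a$, the optimal certified size drops from $\infty$ to $(1+o(1))\Delta^2$. Controlling more nodes does not lower this leading term.
- In the regime of Theorem 4, every same-community question about honest nodes can be answered correctly, yet the answers cannot always be assembled into a partition.

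### 3.3 Computing the Communities

Fix $\gamma_0\in(0,\gamma)$, with $\gamma_0>1/3$ if $\gamma>1/3$. A *witness* for $\mathbf y$ is a labeling $s$ together with a set $R$ such that
$$|R\cap s^{-1}(i)|\ge\gamma_0n/k\ \text{ for all } i,\qquad \|(\mathbf y-E_s)_{R\times V}\|\le3\ell^{0.95}.$$
Informally, $R$ could be the honest set if $s$ were the true labeling.

**Finding witnesses:** We adapt the SIFT filter of Diakonikolas et al. [7]. Let $\mathbf y_v$ be row $v$ of $\mathbf y$, viewed as a column vector, and let $r=\lceil\ell^{1/4}\rceil$. Start with weights $\omega_v=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the current matrix $\sum_v\omega_v\mathbf y_v\mathbf y_v^{\top}$, with orthonormal eigenvectors $\mathbf u_j$. While $\lambda_r>\ell^{3/2}$, set
$$z_v=\sum_{j\le r}\frac{\langle \mathbf u_j,\mathbf y_v\rangle^2}{\lambda_j},\qquad \omega_v\leftarrow\omega_v\Big(1-\frac{z_v}{\max_{u:\omega_u>0}z_u}\Big).$$
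Each round sets another weight to zero, so there are at most $n$ rounds.

At the end, let $W=\{v:\omega_v\ge1/2\}$, and let $\hat{\mathbf y}_v$ be the projection of $\mathbf y_v$ onto the span of $\mathbf u_1,\dots,\mathbf u_r$. For each $(v_1,\dots,v_k)\in V^k$, form
$$s(u)=\arg\max_i\hat{\mathbf y}_{v_i}(u),\qquad R=\{v\in W:\|\hat{\mathbf y}_v-(E_s)_v\|^2\le\ell^{1.9}/n\}.$$
We *list* $(s,R)$ if $|R\cap s^{-1}(i)|\ge\gamma_0n/k$ for all $i$.

**Complete algorithm:** Let $T$ be the least odd integer above $\log_2n$.

> **Algorithm 1: Veto**
>
> 1. Compute the list of pairs $(s,R)$.
> 2. If $\gamma>1/3$, pick a listed $(s_0,R_0)$. Permute the labels of every listed $s$ to maximize its agreement with $s_0$ on $R_0$.
> 3. For each listed $s$, let $X^0=(s^{-1}(1),\dots,s^{-1}(k))$ and $X^{t+1}=\Phi(X^t)$. Set
> $$C_i(s)=\{v:\ d_{\mathbf y}(v,X^T_i)>d_{\mathbf y}(v,X^{T+1}_j)\ \text{ for all } j\ne i\}.$$
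> 4. If $\gamma\le1/3$, output all the sets $C_i(s)$. Otherwise output the $k$ sets $\bigcup_sC_i(s)$, keeping each node only in the first that contains it.
> 5. Output each uncovered node as a singleton.

The algorithm is deterministic and uses polynomially many arithmetic operations and eigendecompositions.

## 4 Evaluation

We report no experiments. The table evaluates the asymptotic thresholds on the controlled fraction $\alpha$ for $k=2$ and $b=1$.

| $a$ | Given victims: $1-b/a$ | All victims: $1-(\sqrt b+\sqrt k)^2/a$ |
|---|---|---|
| 9 | 88.9% | 35.2% |
| 16 | 93.8% | 63.6% |
| 36 | 97.2% | 83.8% |

## 5 Related Work

**Certified defenses for graph data:** The two attacks, the function $f_\Gamma$, and the attacker who rewires a random set of nodes come from [13]. Later certificates for graph learning use sparsity-aware noise [4] or votes among hashed subgraphs [18]. These methods apply to every graph and certify finite budgets. We assume a random graph model and determine when the budget can be removed.

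**Robust recovery in block models:** The closest attacker is that of Stephan and Massoulié [17], who allow arbitrary changes among $O(n^{\varepsilon})$ nodes and prove partial recovery. Ivkov and Schramm [12] study the corruption of a small principal minor in dense matrix models, and Cai and Li [5] allow arbitrary outlier nodes.

The strongest current algorithms tolerate a small constant fraction of corrupted nodes [8, 9, 15] or edges [11]. They work at constant degree, and their attackers may choose where to act and may touch the edges of honest nodes, so our results do not subsume theirs. Applied to our attacker, however, they give neither exact recovery nor protection of targeted victims. Charikar, Steinhardt, and Valiant [6] allow a corrupt majority and return a list that contains approximations of the communities. We know of no earlier sharp threshold for exact recovery when a constant fraction of the nodes rewires its internal edges arbitrarily.

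**Techniques:** Besides the filter of [7], we use the standard plan of refining a rough labeling locally [1, 2, 16], and an error-halving argument in the style of Alon and Kahale [3]. The proof of Theorem 4 resembles the three-scenario impossibility proofs for Byzantine agreement [10].

## 6 Discussion and Limitations

Our guarantees hold with high probability over the block model. Unlike smoothing certificates, they cannot be checked on an arbitrary input graph. The controlled set must be independent of the clean graph, and we assume that the parameters are known. The error terms decay slowly, and we make no claim about performance at practical sizes.

We do not treat the boundary $\sqrt{\gamma a}-\sqrt b=\sqrt k$, or non-overlapping algorithms at $\gamma=1/3$. For $\gamma<1/3$, Theorem 4 shows that non-overlapping algorithms succeed on a strictly smaller set of parameters, but we have not determined that set.

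## 7 Conclusion

When colluding nodes can rewire only their own mutual edges, the certified perturbation size of honest victims can be infinite, even if the colluders are a large majority. In the logarithmic-degree block model, the condition is $\gamma a>b$ for given victims, and the threshold for all victims is $\sqrt{\gamma a}-\sqrt b=\sqrt k$. Below one third honest nodes, attaining the latter can require overlapping communities.

## A Properties of the Clean Graph

We use one external result [14, Theorem 5.2]. If an $n$-node graph has independent edges with probabilities at most $a\ln n/n$, then w.h.p. $\|\mathbf x-\mathbb E\mathbf x\|=O(\sqrt{\ln n})$, with a constant depending only on $a$.

When $A>B$, let $\varepsilon=(A-B)/4$. Let $Z$ be the set of nodes $v$ such that
$$d_{\mathbf x}(v,H_{\sigma(v)})<(\theta+\varepsilon)\ell\quad\text{or}\quad d_{\mathbf x}(v,V_j)>(\theta-\varepsilon)\ell\ \text{ for some } j\neq\sigma(v).$$

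**Lemma 1.** *There are positive constants $c_0,c,K$ such that the following hold w.h.p.*

- *(P1) $|V_i|=(1+o(1))n/k$ and $|H_i|=(\gamma+o(1))n/k$ for all $i$, and $\|\mathbf x-E_\sigma\|\le c_0\sqrt\ell$.*
- *(P2) For any fixed $\eta>0$ and every $U$ with $|U|\le\eta n/(2a)$, at most $|U|/2$ nodes have $d_{\mathbf x}(v,U)\ge\eta\ell$.*
- *(P3) If $A>B$, then $|Z|\le n^{1-c}$ and $d_{\mathbf x}(v,Z)\le K$ for all $v$.*
- *(P4) If $\sqrt A-\sqrt B>1$, then every node $v$ satisfies*
$$d_{\mathbf x}(v,H_{\sigma(v)})>d_{\mathbf x}(v,V_j)+2K\quad\text{for all } j\ne\sigma(v).\tag{1}$$

*Proof.* (P1) follows from the law of large numbers and the cited bound, since $\mathbb E[\mathbf x\mid\sigma]=E_\sigma-pI$.

For (P2), the entries of $E_\sigma\mathbf 1_U$ are at most $\eta\ell/2$. If $m$ nodes qualify, then $m(\eta\ell/2)^2\le\|(\mathbf x-E_\sigma)\mathbf 1_U\|^2\le c_0^2\ell|U|$. So $m=O(|U|/\ell)$.

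Now condition on $\sigma$ and $H$ with the sizes in (P1). The degrees that define $Z$ are binomial with means $(A+o(1))\ell$ and $(B+o(1))\ell$, while $\theta+\varepsilon=A-\varepsilon$ and $\theta-\varepsilon=B+\varepsilon$. By Chernoff's bound, for some $c>0$, a node has one of these degrees deviate from its mean by $\varepsilon\ell/2$ with probability at most $n^{-2c}$. Markov's inequality then bounds $|Z|$.

Take an integer $K>1/(2c)$, and fix $v$ and $K$ other nodes. If those $K$ nodes lie in $Z$, each has such a deviation among its edges that leave the $K+1$ fixed nodes. These events are independent of each other and of the edges to $v$. Hence some node has $K$ neighbors in $Z$ with probability at most $n(np)^Kn^{-2cK}=o(1)$. This proves (P3).

For (P4), let $D,D'$ be the two independent degrees in (1), and let $e^t=\sqrt{A/B}$. Then
$$\Pr(D-D'\le2K)\le e^{2Kt}\exp\big((e^{-t}-1)\mathbb ED+(e^t-1)\mathbb ED'\big)=n^{-(\sqrt A-\sqrt B)^2+o(1)}.$$
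A union bound over $v$ and $j$ finishes the proof. ∎

## B Proof of Theorem 1

Fix an instance that satisfies Lemma 1, and any admissible $\boldsymbol\delta$. The argument is now deterministic, and all estimates are uniform in $\boldsymbol\delta$. "Almost all" means all but $o(n)$. Since $\mathbf y_v=\mathbf x_v$ for $v\in H$, the pair $(\sigma,H)$ is a witness.

**Lemma 2.** *Every listed pair is a witness. Some listed labeling $s^*$ equals $\sigma$ on almost all of $V$.*

*Proof.* The stopping rule gives $\|(\mathbf y-\hat{\mathbf y})_{W\times V}\|^2\le2\ell^{3/2}$. The definition of $R$ gives $\|(\hat{\mathbf y}-E_s)_{R\times V}\|_F\le\ell^{0.95}$. The first claim follows.

Consider one round of the filter. The matrix with entries $\sqrt{\omega_v}\langle \mathbf u_j,\mathbf y_v\rangle/\sqrt{\lambda_j}$, for $v\in V$ and $j\le r$, has orthonormal columns. So $\sum_v\omega_vz_v=r$, and its submatrix $M$ with rows in $H$ has norm at most $1$. By (P1), $M$ is a matrix of rank at most $k$ plus a matrix of norm at most $c_0\ell^{1/2-3/4}$. Hence all but $k$ of its singular values are at most $c_0\ell^{-1/4}$, and
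$$\sum_{v\in H}\omega_vz_v=\|M\|_F^2\le k+rc_0^2\ell^{-1/2}.$$
Thus $H$ bears an $O(\ell^{-1/4})$ share of the weight removed in each round. The total removed is at most $n$, so $|H\setminus W|=o(n)$.

On the rows $H\cap W$, the matrix $\hat{\mathbf y}-E_\sigma$ has norm $O(\ell^{3/4})$ and rank at most $r+k$. Its squared Frobenius norm is therefore $O(\ell^{7/4})$. So almost all $v\in H$ lie in $W$ and satisfy
$$\|\hat{\mathbf y}_v-(E_\sigma)_v\|^2\le\ell^{15/8}/n.\tag{2}$$
Choose such a node $v_i\in H_i$ for each $i$, and let $(s^*,R^*)$ be the resulting pair. If $s^*(u)\ne\sigma(u)$, then some $\hat{\mathbf y}_{v_i}(u)$ differs from $(E_\sigma)_{v_iu}$ by at least $(p-q)/2$. By (2), this happens for $O(n\ell^{-1/8})$ nodes $u$.

Consequently, each $v\in W$ that satisfies (2) and $s^*(v)=\sigma(v)$ has $\|\hat{\mathbf y}_v-(E_{s^*})_v\|^2=O(\ell^{15/8}/n)$. As $15/8<1.9$, the set $R^*$ contains almost all of $H$, and the pair is listed. ∎

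**Lemma 3.** *For any witnesses $(s,R)$ and $(s',R')$, there is a permutation $\psi$ of $[k]$ such that $s'=\psi\circ s$ on almost all of $R\cup R'$.*

*Proof.* Because $\mathbf y$ is symmetric, both witnesses approximate its block $R\times R'$. Thus $(E_s-E_{s'})_{R\times R'}$ has norm at most $6\ell^{0.95}$ and rank at most $2k$. Call $(u,v)\in R\times R'$ a *conflict* if exactly one of $s(u)=s(v)$ and $s'(u)=s'(v)$ holds. Each conflict adds $(p-q)^2$ to the squared Frobenius norm, so there are $O(n^2\ell^{-0.1})=o(n^2)$ conflicts.

For each $i$, choose $u_i\in R\cap s^{-1}(i)$ that is the first coordinate of only $o(n)$ conflicts, and set $\psi(i)=s'(u_i)$. Then $R'\cap s^{-1}(i)$ and $R'\cap s'^{-1}(\psi(i))$ differ in $o(n)$ nodes. The former sets are disjoint and the latter have linear size. So $\psi$ is a permutation, and $s'=\psi\circ s$ on almost all of $R'$.

A node $u\in R$ with $s'(u)\ne\psi(s(u))$ conflicts with almost all of $R'\cap s'^{-1}(\psi(s(u)))$, a set of linear size. Hence there are only $o(n)$ such nodes. ∎

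For a tuple $X$, define
$$\mathrm{Miss}(X)=\bigcup_i(H_i\setminus X_i),\qquad \mathrm{Bad}(X)=\bigcup_i(X_i\setminus V_i).$$

**Lemma 4.** *Each of the following inequalities holds whenever the set on its right has at most $\varepsilon n/(4a)$ nodes:*
$$|\mathrm{Bad}(\Phi(X))\setminus Z|\le\tfrac12|\mathrm{Miss}(X)\setminus Z|,\qquad|\mathrm{Miss}(\Phi(X))\setminus Z|\le\tfrac12|\mathrm{Bad}(X)\setminus Z|.$$

*Proof.* Let $v\in\mathrm{Bad}(\Phi(X))\setminus Z$ have label $j$. Then $d_{\mathbf y}(v,X_j)<\theta\ell$. In $\mathbf x$, the node $v$ has at least $(\theta+\varepsilon)\ell$ neighbors in $H_j$. These edges remain in $\mathbf y$ *even if $v$ is controlled*. So $d_{\mathbf x}(v,\mathrm{Miss}(X))\ge\varepsilon\ell$.

Next let $v\in\mathrm{Miss}(\Phi(X))\setminus Z$. It is honest, so $d_{\mathbf x}(v,X_j)=d_{\mathbf y}(v,X_j)\ge\theta\ell$ for some $j\ne\sigma(v)$. At most $(\theta-\varepsilon)\ell$ of these neighbors lie in $V_j$. So $d_{\mathbf x}(v,\mathrm{Bad}(X))\ge\varepsilon\ell$.

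In both cases, (P3) shows that at least $\varepsilon\ell/2$ of the counted neighbors lie outside $Z$. Now apply (P2) with $\eta=\varepsilon/2$. ∎

Let $Z_0$ be the set of nodes that violate (1). For large $n$ we have $Z_0\subseteq Z$. So (P3), (P4), and the symmetry among nodes give all the claims about $Z_0$.

Step 3 commutes with permuting labels. For the analysis, we use Lemma 3 to *normalize* each listed $(s,R)$ so that $s=\sigma$ on almost all of $H\cup R$.

**Merging attacks:** For every listed $s$, we have $|\mathrm{Miss}(X^0)|=o(n)$. Since $T$ is odd and $2^T>n$, Lemma 4 gives $\mathrm{Bad}(X^T)\subseteq Z$ and $\mathrm{Miss}(X^{T+1})\subseteq Z$. For $v\in H_j\setminus Z_0$ and $i\ne j$, we obtain
$$d_{\mathbf y}(v,X_i^T)\le d_{\mathbf x}(v,V_i)+K<d_{\mathbf x}(v,H_j)-K\le d_{\mathbf y}(v,X_j^{T+1}).$$
So $v\notin C_i(s)$. That is, $C_i(s)\cap(H\setminus Z_0)\subseteq H_i$.

**Splitting attacks:** For $s^*$ we also have $|\mathrm{Bad}(X^0)|=o(n)$. Lemma 4 then gives $\mathrm{Miss}(X^T)\subseteq Z$ and $\mathrm{Bad}(X^{T+1})\subseteq Z$. For $v\in H_i\setminus Z_0$ and $j\ne i$, we obtain
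$$d_{\mathbf y}(v,X_i^T)\ge d_{\mathbf x}(v,H_i)-K>d_{\mathbf x}(v,V_j)+K\ge d_{\mathbf y}(v,X_j^{T+1}).$$
So $H_i\setminus Z_0\subseteq C_i(s^*)$. This proves the theorem for $\gamma\le1/3$.

**Non-overlapping communities:** Let $\gamma_0>1/3$. Take two normalized listed witnesses $(s,R)$ and $(s',R')$, with $\psi$ as in Lemma 3. The three sets $H_i$, $R\cap s^{-1}(i)$, and $R'\cap s'^{-1}(i)$ each have at least $\gamma_0n/k$ nodes, almost all in $V_i$. Since $3\gamma_0>1$, two of them share $\Omega(n)$ nodes.

The shared nodes lie in $R\cup R'$. Almost all of them have $s=s'=i$, because both labelings equal $i$ on almost all of $H_i$. Hence $\psi(i)=i$ for every $i$.

So each normalized labeling agrees with the normalized $s_0$ on almost all of $R_0$, and any other permutation of its labels disagrees on $\Omega(n)$ nodes. Step 2 therefore produces the normalized labelings, up to one common permutation. It follows that $\bigcup_sC_i(s)$ meets $H\setminus Z_0$ exactly in $H_i\setminus Z_0$. Removing duplicates in step 4 does not affect these nodes. ∎

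## C Planting Atypical Nodes

Let $P$ be the law of the instance. Two laws are *close* if their total variation distance is $o(1)$. The notation $\tilde O$ hides powers of $\ell$.

The *type* $\tau$ of a node consists of its label and whether it is honest. Its probability $\pi_\tau$ is $\gamma/k$ or $\alpha/k$. A *profile* for a node is a vector $(\mu_\tau)$ of nonnegative constants, which prescribes about $\mu_\tau\ell$ neighbors of type $\tau$. The *natural* profile has $\mu^0_\tau=\pi_\tau a$ if $\tau$ has the node's label, and $\mu^0_\tau=\pi_\tau b$ otherwise. The *cost* of a profile is
$$\sum_\tau I(\mu_\tau,\mu^0_\tau),\qquad I(\mu,\mu^0)=\mu\ln(\mu/\mu^0)-\mu+\mu^0 .$$

Let $F$ be a set of nodes with prescribed types and profiles. Another node is *standard* if it has type $\tau$ with probability $\pi_\tau$ and is then joined independently to each $w\in F$ with probability $\mu_\tau(w)\ell/(\pi_\tau n)$.

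**Lemma 5.** *Let $|F|\le\ell^2$, with uniformly bounded profiles. Suppose that at most $n$ nodes independently draw their types and their neighbors in $F$ so that*
$$\Pr(\text{type }\tau)=\pi_\tau+\tilde O(1/n),\qquad \Pr(\text{type }\tau,\text{ adjacent to }w)=\mu_\tau(w)\ell/n,$$
*and each has two or more neighbors in $F$ with probability $\tilde O(n^{-2})$. Then their joint law is close to that of independent standard nodes.*

*Proof.* Standard nodes satisfy the same conditions. Compare the two laws of one node. Outcomes with no neighbor in $F$ have probabilities $\Theta(1)$ that differ by $\tilde O(1/n)$. The probabilities of the other outcomes differ by $\tilde O(n^{-2})$ in total. So the squared Hellinger distance is $\tilde O(n^{-2})$ for one node and $\tilde O(1/n)$ for the product. ∎

**Lemma 6.** *Fix $m$ types and profiles, each of cost less than $1$. Assign them to $m$ distinct uniformly random nodes, with no edges among these nodes. Let the other nodes be standard, with block model edges among them. The resulting law is close to $P$.*

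*Proof.* First let $m=1$. Let $Q_w$ be the law when node $w$ is chosen, and let $\Lambda_w=dQ_w/dP$. Under $Q_w$, the number $D_\tau$ of type-$\tau$ neighbors of $w$ satisfies $D_\tau/\ell\to\mu_\tau$ in probability. Hence, w.h.p. under $Q_w$,
$$\ln\Lambda_w=\sum_\tau\Big(D_\tau\ln\frac{\mu_\tau}{\mu_\tau^0}-(\mu_\tau-\mu^0_\tau)\ell\Big)+o(\ell)=(\text{cost}+o(1))\ell,$$
where $0\ln0=0$.

Choose $c'>0$ with cost $<1-c'$, and set $\Lambda'_w=\Lambda_w\mathbf 1[\Lambda_w\le n^{1-c'}]$. Then $\mathbb E_P\Lambda'_w\to1$ and $\mathbb E_P(\Lambda'_w)^2\le n^{1-c'}$. For $u\ne w$, given the types, $\Lambda_u$ and $\Lambda_w$ share only the edge $uw$. Therefore
$$\mathbb E_P\Lambda'_u\Lambda'_w\le\mathbb E_P\Lambda_u\Lambda_w=1+O(\ell/n).$$
So $n^{-1}\sum_w\Lambda'_w\to1$ in $L^2(P)$. The density $n^{-1}\sum_w\Lambda_w$ dominates this average and has mean $1$, so it tends to $1$ in $L^1(P)$.

Thus overwriting the type and edges of a uniformly random node is a Markov kernel that moves $P$ by $o(1)$. Kernels contract total variation, so $m$ successive overwrites also move $P$ by $o(1)$. W.h.p. the overwritten nodes are distinct and pairwise nonadjacent. ∎

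## D Proof of Theorem 2

We construct several instances, called *worlds*, that the attacker can turn into one graph $\mathbf y$. Let $J=\{1,2\}$ if $A>B$, and $J=[k]$ otherwise. Put
$$\rho=\max(B,\sqrt{AB}),\quad\rho'=\min(A,\sqrt{AB}),\quad\nu=\max(A,B),\quad\kappa=\alpha a/k-\rho+\rho'.$$
Thus $\kappa=\alpha a/k$ if $A>B$, and $\kappa=(a-b)/k$ otherwise. Let $\rho_t=\rho$ for $t\in J$, and $\rho_t=B$ for the other labels.

Fix $m\ge2$ and choose distinct uniformly random nodes $w_1,\dots,w_m$. There is one world for each $\xi\in J^m$. In it, $w_i$ is honest and has label $\xi_i$.

**First round:** Each other node independently takes at most one of the following roles, where $i\in[m]$ and $t\in[k]$. Both roles make it adjacent to $w_i$ in $\mathbf y$ and in every world.

- With probability $\rho_t\ell/n$, it is an *anchor* of $w_i$ with label $t$. In world $\xi$ it is honest with probability $\rho'/\rho$ if $t=\xi_i$, and with probability $\gamma$ otherwise.
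- With probability $\kappa\ell/n$, it is a *switch* of $w_i$. In world $\xi$ it is controlled and has label $\xi_i$.

**Second round:** W.h.p. there are at most $\ell^2$ anchors and switches, and we discard the complementary event. Each node still without a role independently takes at most one of the following roles, where $u$ is a switch and $t\in[k]$. Both roles give it label $t$.

- With probability $\nu\ell/n$, it is a *shown contact* of $u$, and is adjacent to $u$ in $\mathbf y$. In worlds where $u$ has label $t$, it is adjacent to $u$, and is honest with probability $A/\nu$. In other worlds, it is honest and adjacent with probability $\gamma B/\nu$, controlled and adjacent with probability $\alpha B/\nu$, and otherwise controlled and nonadjacent.
- With probability $(a/k-\nu)\ell/n$, it is a *hidden contact* of $u$. It is always controlled. It is adjacent to $u$ exactly in the worlds where $u$ has label $t$, and is not adjacent to $u$ in $\mathbf y$.

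The remaining nodes draw one type from $\pi$ for all worlds. Nodes other than the switches and the $w_i$ have the same label in every world. We draw block model edges among them once, and use these in $\mathbf y$ and in every world. There are no other edges.

**The perturbation:** World $\xi$ differs from $\mathbf y$ only between switches and controlled contacts, so the difference is admissible. By binomial concentration, w.h.p. the number of changed pairs at the switches of each $w_i$ is
$$(1+o(1))\,\kappa\,\big[(a/k-\nu)+(k-1)(\nu-B)\big]\,\ell^2.\tag{3}$$

**Each world is close to $P$:** Condition on the first round. In world $\xi$, the second round gives each switch honest and controlled neighbors at rates $(A,\alpha a/k)$ for its own label and $(\gamma B,\alpha B)$ for each other label. This is the natural profile. By Lemma 5, we may replace the second round by independent types from $\pi$ and block model edges to the switches.

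We may also draw the switch–switch and switch–anchor pairs from the block model, since w.h.p. this adds no edge. Now all pairs that avoid the $w_i$ follow the block model.

The first round gives $w_i$ the rates $(\rho',\alpha a/k)$ for its own label and $(\gamma\rho_t,\alpha\rho_t)$ for $t\ne\xi_i$. If $A\le B$, this is the natural profile. If $A>B$, its cost is
$$I(\sqrt{AB},A)+I(\sqrt{AB},B)=(\sqrt A-\sqrt B)^2<1.$$
By Lemmas 5 and 6, world $\xi$ is close to $P$.

**Conclusion:** The values $f_{\{w_i,w_j\}}(\mathbf y)$ are all correct for at most two vectors $\xi\in\{1,2\}^m$. By (3), w.h.p. every world is within $L_n$ changes of $\mathbf y$. Averaging over these $2^m$ worlds gives
$$P\big(L(\Gamma)\ge L_n\text{ for all pairs }\Gamma\subseteq H\big)\le2^{1-m}+o(1).$$
Since $m$ is arbitrary, the theorem follows. ∎

## E Proof of Theorem 3

**The defense:** Let $\|\boldsymbol\delta\|_0\le(1-\zeta/2)\Delta^2$. Apart from the spectral bound in (P1), Lemmas 2 and 3 need only that the rows in $H$ are unchanged and that $|H_i|\ge(\gamma-o(1))n/k$. We apply them with $H$ replaced by the $n-O(\ell^2)$ nodes that $\boldsymbol\delta$ does not touch. The list is then nonempty, and any listed $s$ equals $\sigma$ on almost all of $V$, after permuting labels.

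Take such an $s$, and perform $T$ simultaneous updates $s(v)\leftarrow\arg\max_id_{\mathbf y}(v,s^{-1}(i))$. Let $Z'$ consist of the nodes $v$ with $d_{\mathbf x}(v,V_{\sigma(v)})-d_{\mathbf x}(v,V_j)<\Delta/2$ for some $j\neq\sigma(v)$. The proof of (P3) shows that w.h.p. every node has $O(1)$ neighbors in $Z'$ in the graph $\mathbf x$.

A node outside $Z'$ is updated correctly if it lies in fewer than $\Delta/8$ changed pairs and has fewer than $\Delta/8$ mislabeled neighbors in $\mathbf x$. At most $16\Delta$ nodes violate the first condition. By (P2), the number $e_t$ of mislabeled nodes outside $Z'$ therefore satisfies $e_{t+1}\le e_t/2+16\Delta$. Hence $e_T=O(\ell)$.

Finally, give each node $u$, with neighborhood $N$ in $\mathbf y$, the label $i$ that maximizes
$$S_i(u)=\sum_{v\in N}\operatorname{clip}\big(d_{\mathbf y}(v,s^{-1}(i)\setminus N)-B\ell\big),$$
where $\operatorname{clip}$ truncates to $[0,\Delta]$. Output the classes of these labels.

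For $u\in\Gamma$, the set $N$ is the clean neighborhood. By Chernoff's bound, w.h.p. every $v\in N\cup\{u\}$ has
$$d_{\mathbf x}(v,V_i)=B\ell+\Delta\mathbf 1[\sigma(v)=i]+o(\ell)\quad\text{for all } i.$$
Also, w.h.p. $u$ lies on no cycle of length $3$ or $4$ in $\mathbf x$, since the expected number of these is $\tilde O(1/n)$.

If we computed the scores from $(\mathbf x,\sigma)$, we would get $S_i(u)=\Delta\,d_{\mathbf x}(u,V_i)+o(\ell^2)$. The true label would lead by $\Delta^2-o(\ell^2)$.

Passing from $\sigma$ to $s$ changes the scores by $O(\ell)$. Indeed, $N$ has $O(\ell)$ edges to $Z'\cup\{u\}$ and at most one edge to each other mislabeled node. In passing from $\mathbf x$ to $\mathbf y$, each changed pair alters at most one term of one score, by at most $1$. The lead therefore stays positive, and both victims receive their true labels.

**The attack:** Use the construction of Appendix D with $m=2$ and $\{w_1,w_2\}=\Gamma$ fixed. Since $A\le B$, all profiles are natural. Lemma 5 alone then shows that world $\xi$ is close to $P$ conditioned on $w_1,w_2$ being honest with labels $\xi$.

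Here $\nu=B$ and $\kappa=(a-b)/k$, so (3) equals $(1+o(1))\Delta^2$. Shown contacts are adjacent to their switch in every world. Hence for $t'\ne t$, the graphs of worlds $(t,t)$ and $(t',t)$ differ only in edges from the switches of $w_1$ to hidden contacts.

Deleting these edges takes $(1+o(1))\Delta^2$ admissible changes in either world and yields the same graph. On that graph, $f_\Gamma$ is wrong in one of the two worlds. Averaging over $t\ne t'$ gives the inequality. ∎

## F Proof of Theorem 4

We construct three worlds that the attacker can turn into one graph $\mathbf y$. Let $\phi$ be the permutation of $[k]$ that exchanges $1$ and $2$. Choose three distinct uniformly random *links* $w_1,w_2,w_3$, and call the other nodes *ordinary*.

**Ordinary nodes:** Each ordinary node independently joins class $1$, $2$, or $3$ with probability $\gamma$ each, and class $0$ with probability $1-3\gamma>0$. A node $v$ of class $i\ne0$ is honest only in world $i$. It has a uniform label $\sigma_i(v)$ there, and the label $\phi(\sigma_i(v))$ in both other worlds. A node of class $0$ is always controlled and has three independent uniform labels.

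In $\mathbf y$, we draw each ordinary pair that meets a class $i\ne0$ from the block model with labels $\sigma_i$. This is well defined. If $u$ has class $i$ and $v$ has another nonzero class $j$, then $\sigma_j=\phi\circ\sigma_i$ at both nodes, so the two worlds prescribe the same probability. Pairs inside class $0$ are absent from $\mathbf y$.

**Links:** The links are pairwise nonadjacent. Each is honest in two worlds $i,j$, with labels $t,\phi(t)$ respectively. In the third world $h$, it is controlled and has label $\phi(t)$.

| Link | $(i,j,h)$ | Label in world $i$ | Label in world $j$ |
|---|---|---|---|
| $w_1$ | $(1,2,3)$ | 1 | 2 |
| $w_2$ | $(2,3,1)$ | 2 | 1 |
| $w_3$ | $(3,1,2)$ | 1 | 2 |

In $\mathbf y$, a link is joined independently to members of the four groups below, and to no other nodes. "Rate $\mu$" means edge probability $\mu\ell/(n\Pr(\text{group}))$. The constant $\eta>0$ is chosen later.

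- Class $i$ with $\sigma_i=t$: rate $A$.
- Class $j$ with $\sigma_j=\phi(t)$: rate $A$.
- Class $0$ with $\sigma_i=t$ and $\sigma_j=\phi(t)$: rate $(1-2\gamma)a/k$.
- Class $h$ with $\sigma_h=\phi(t)$, and hence $\sigma_i=\sigma_j=t$: rate $\eta$.

The clean graph of a world copies $\mathbf y$ on pairs that meet its honest set and on pairs of links. It draws all other pairs afresh from its own block model. So $\mathbf y$ is an admissible perturbation of every world.

**Each world is close to $P$:** In each world, ordinary nodes have independent types from $\pi$. Given all classes and labels, their mutual edges follow that world's block model and are independent of the edges at the links. The edges at the links satisfy the hypotheses of Lemma 5, with the following profiles.

- In world $i$, the link has honest and controlled rates $(A,\alpha a/k+\eta)$ for its own label, and no other neighbors.
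- In world $j$, it has rates $(A,\alpha a/k)$ for its own label, controlled neighbors of label $t$ at rate $\eta$, and no others.
- In world $h$, its only honest neighbors have its own label, at rate $\eta$. Its controlled rates are natural.

The three costs are, respectively,
$$(k-1)B+I\big(\tfrac{\alpha a}{k}+\eta,\tfrac{\alpha a}{k}\big),\qquad (k-1)B+\eta\ln\frac{\eta}{\alpha B}-\eta,\qquad \gamma(k-1)B+A-\eta-\eta\ln\frac A\eta .$$
Take $A=(1+\sqrt B)^2$ and $\eta=1/(2\ln(1/B))$, and let $B\to0$. The first cost tends to $0$ and the second tends to $1/2$. The third is at most $1+O(\sqrt B)-\eta$, which is less than $1$ for small $B$.

Fix $B$ and $\eta$ for which all three costs are less than $1$. By continuity, they remain so on an open neighborhood of $(A,B)$. This neighborhood meets the region $\sqrt A-\sqrt B>1$ in a nonempty open set. On that set, Lemmas 5 and 6 show that all three worlds are close to $P$.

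**Conclusion:** On input $\mathbf y$, world $2$ requires $w_1$ and $w_2$ to be together. World $3$ requires $w_2$ and $w_3$ to be together. World $1$ requires $w_1$ and $w_3$ to be apart. No partition meets all three requirements, so a non-overlapping algorithm protects all honest pairs in at most two of the three worlds. Its success probability under $P$ is therefore at most $2/3+o(1)$. ∎
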